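# Secrecy Capacities of Finite Memoryless Networks with Noncausal Hostile Relays: Exact Arithmetic Complexity and the Failure of Multi-Letter Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a finite memoryless network is usually expected to have a multi-letter formula, even when it cannot be computed. We show that this fails when the eavesdropper controls relays. We consider acyclic discrete memoryless wiretap networks with rational transition probabilities. Each hostile relay processes its whole received block, and the relays communicate only through the network. The strong secrecy capacities of these networks are exactly the nonnegative $\Pi_3$ reals, and the same holds for weak secrecy. A noiseless main channel and 146 relays suffice, with alphabets that depend on the number to be realized. In particular, one such network has a secrecy capacity that is neither the limit nor the iterated double limit of a computable sequence.

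## I. Introduction

Wyner [1] and Csiszár and Körner [2] expressed the secrecy capacity of the discrete memoryless wiretap channel as a finite optimization problem. For networks, one usually settles for a *multi-letter formula*: the limit, as $n\to\infty$, of an optimization over $n$ channel uses. Such formulas go back to Ahlswede [3], and Kramer [4] gave them for general discrete memoryless networks. They exist because a good block code can be repeated and protected by an outer code.

A multi-letter formula does not make a capacity computable. Elkouss and Pérez-García [5] showed that the capacity of finite-state channels cannot be approximated by an algorithm, and Li [6] proved that network coding is undecidable. Recently, Wydaeghe [7] showed that the capacities of acyclic Gaussian relay networks with rational gains are exactly the nonnegative numbers in $\Sigma_1$, the class of increasing limits of computable sequences. For these networks, achievable rates can still be generated by an algorithm.

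Boche, Grigorescu, Schaefer and Poor [8] asked whether secrecy can raise the complexity further. They showed that the secrecy capacity expression for the fast-fading Gaussian wiretap channel is a difference of two $\Sigma_1$ numbers, and that it can lie outside $\Sigma_1\cup\Pi_1$. Their examples place the non-computability in the tails of the fading densities, and the resulting numbers are still limits of computable sequences. We know of no memoryless model given by finitely many rational parameters whose capacity was shown to lie outside $\Sigma_1$. Table I summarizes the situation.

**Table I.** Complexity of capacities of memoryless models.

| Model | Description | Capacity as a number |
|---|---|---|
| Discrete wiretap channel [2] | rational matrix | computable |
| Acyclic Gaussian relay network [7] | rational gains | exactly the nonnegative $\Sigma_1$ reals |
| Fast-fading wiretap channel [8] | programs for two densities | difference of two $\Sigma_1$ reals |
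| Network with noncausal hostile relays (this paper) | rational matrices | exactly the nonnegative $\Pi_3$ reals |

We study finite networks in which the relays work for the eavesdropper. Related models include a relay that helps the eavesdropper [9], eavesdroppers that collude over constrained links [10], and a jammer with noncausal side information [11]. For a fixed network, we ask the following.

**Question 1:** *Does the secrecy capacity always have a multi-letter formula?*

**Question 2:** *Can an algorithm always generate capacity-achieving codes, or at least lower or upper bounds that converge to the secrecy capacity?*

**Question 3:** *Which real numbers are secrecy capacities?*

Question 2 collects the questions of [8]. For acyclic networks with rational probabilities and relays that process whole blocks, we show that the answer to Question 3 is the set of nonnegative $\Pi_3$ reals. The answers to Questions 1 and 2 are therefore negative.

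The proof makes the relays pass a test in order to learn a key. To pass almost everywhere, they must permute the channel uses so that these form a finite tiled space, and the tiling carries a computation. Several ingredients come from earlier work:

- Tilings were used in network coding by Li [12].
- Computations that control tile frequencies appear in Hochman and Meyerovitch [13], and our aperiodic layers adapt Kari's tiles [14].
- The additive-combinatorial analysis of a linearity test with small success probability follows Samorodnitsky [15].
- Encryption by expander steps appears in Dodis and Smith [16].

## II. Channel Model

Logarithms are to base 2 unless indicated. The number of ones in a binary string $\theta$ is $|\theta|$.

A *wiretap network with $k$ hostile relays* has an input $X$ for Alice, an observation $V_r$ and an input $S_r$ for each relay $r$, and outputs $Y$ for Bob and $Z$ for Eve. All alphabets are finite. The network is given by stochastic matrices

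$$P(v_r\mid x,v_1,s_1,\dots,v_{r-1},s_{r-1})\quad(1\le r\le k),\qquad P(y,z\mid x,v_1,s_1,\dots,v_k,s_k),$$

which act independently at each of the $n$ positions of a block. The network is *rational* if all entries are rational.

A *strategy* consists of maps $\mathcal V_r^n\to\mathcal S_r^n$, applied in the order $r=1,\dots,k$. Each relay thus sees its entire block before it transmits, as in acyclic network coding. The strategy may depend on the code.

**Definition 1.** A *code* of length $n$ consists of a message set $\mathcal M$, a stochastic encoder from $\mathcal M$ to $\mathcal X^n$, and a decoder $\mathcal Y^n\to\mathcal M$. The message $M$ is uniform. The *error* and the *leakage* of the code are the maxima, over all strategies, of the decoding error probability and of $I(M;Z^n)$.

Shared randomness does not help the adversary, even if Eve knows it. Conditioning on it gives an average over deterministic strategies.

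**Definition 2.** A rate $R$ is *achievable with strong secrecy* if, for all $\epsilon,\delta>0$ and all sufficiently large $n$, some code has $\frac1n\log|\mathcal M|\ge R-\delta$, error at most $\epsilon$, and leakage at most $\epsilon$. For *weak secrecy*, the leakage may be $\epsilon n$. The suprema of the achievable rates are denoted by $C_S$ and $C_W$.

For either criterion, let $M^*(n,\epsilon)$ be the largest admissible $|\mathcal M|$. The corresponding capacity is

$$C=\inf_{\epsilon>0}\ \liminf_{n\to\infty}\ \frac1n\log M^*(n,\epsilon).\tag{1}$$

**Remark 1.** Suppose Alice and Bob chose the strategy instead. Each blocklength and strategy would then define an ordinary wiretap channel. By [2], [17] and Fano's inequality, the capacity would be the supremum of the normalized secrecy capacities of these channels, which lies in $\Sigma_1$. Hostile relays defeat this argument because they can process many repetitions of a code jointly.

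## III. Computability Framework

### A. Computable Sequences

A sequence of reals $a_n$ is *computable* if an algorithm, given $n$ and $j$, returns a rational within $2^{-j}$ of $a_n$. Sequences with several indices are treated likewise.

By a *multi-letter formula* for a number $C$ we mean an identity

$$C=\lim_n a_n\qquad\text{or}\qquad C=\lim_n\lim_m a_{n,m}$$

with computable terms. The first form covers the usual regularized max–min expressions in entropies over finite alphabets. The second also covers suprema over auxiliary variables without cardinality bounds.

### B. Arithmetical Hierarchy

**Definition 3** ([18]). A real belongs to $\Sigma_k$ if it equals $\sup_{m_1}\inf_{m_2}\sup_{m_3}\cdots\, r(m_1,\dots,m_k)$, with $k$ alternating operations, for a computable rational-valued function $r$. The class $\Pi_k$ is defined in the same way, starting with $\inf$.

The hierarchy is strict [18]. In particular, $\Pi_3\setminus\Sigma_3$ contains positive numbers, and $\Sigma_2\cup\Pi_2\subset\Sigma_3$. A number with a multi-letter formula lies in $\Sigma_3$, as one sees by writing the outer limit as $\sup\inf$ and the inner limit as $\inf\sup$.

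## IV. Computability of the Secrecy Capacity

We first show that every nonnegative $\Pi_3$ number is a secrecy capacity, and then that no other number is.

**Theorem 1.** *For every $x_*\in\Pi_3$ with $x_*\ge0$ there is a rational wiretap network with 146 hostile relays, in the sense of Section II, such that $Y=X$ and $C_S=x_*$. There is also such a network with $C_W=x_*$.*

The first 145 relays form a *test*. This is a rational subnetwork whose only dependence on Alice's input is through one bit $\theta_i$ at each position $i$. A fixed function of the symbols at position $i$ declares that position to *pass* or *fail*. We write $B$ for the set of failed positions. The following lemma is the core of the paper and is proved in the Appendix.

**Lemma 1.** *For every $\tau\in\Pi_3\cap[0,1]$ there is a test with 145 relays and the following properties.*

*(a) For every $t>\tau$ there are a constant $b_0$ and an infinite set $\mathcal N$ of blocklengths such that, for $n\in\mathcal N$, some strategy guarantees the following. Always $1\in B$ and $|B|\le4n^{9/10}+1$. Moreover, $|B|\le b_0$ whenever $|\theta|\ge tn$.*

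*(b) Let $t<\tau$ and $b_0$ be fixed, and let $n$ be sufficiently large. For every strategy and every $\theta$ with $|\theta|\le tn$, we have $\Pr[|B|\le b_0]<1/n$.*

*Proof of Theorem 1.* For $x_*>0$, write $x_*=m+\tau$ with an integer $m\ge0$ and $\tau\in(0,1]$. For $x_*=0$, put $m=\tau=0$; only the converse is then needed. Take the test of Lemma 1.

*The networks.* Alice's input at one position is $X=(\theta,\kappa,\xi)$. It consists of the test bit $\theta$, a key symbol $\kappa$ from an alphabet of size $q$, and a bit string $\xi$. Bob receives $X$.

Relay 146 observes $\theta$, $\xi$ and the result of the test. It also observes $\kappa$ if the position passes. It transmits one bit. Eve observes $\theta$ and the result of the test, and she too observes $\kappa$ if the position passes. The two networks differ as follows.

- For strong secrecy, $q=8^6$ and $\xi$ has $m+\theta$ bits. Eve receives the bit of relay 146 at the failed positions.
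- For weak secrecy, $q=2$ and $\xi$ has $m+1+\theta$ bits. Eve receives that bit at every position.

From now on, $\theta,\kappa,\xi$ denote whole blocks.

For achievability, let $0<t<\tau$. Alice uses a fixed $\theta$ with $\lfloor tn\rfloor$ ones and a uniform key $\kappa$. Then $B$ is independent of $(M,\kappa,\xi)$. We condition on $B$ and on the key symbols outside $B$, which leaves $M$ uniform, and we write $b=|B|$. The rest of Eve's observation is a function $F=F(\xi)$.

*Achievability with strong secrecy.* For every $Q$ there are eight permutations of $\mathbb Z_Q^2$ whose averaging operator has norm at most $5\sqrt2/8$ on functions of mean zero [19, Thm. 8.2]. Their sixfold products $G_1,\dots,G_q$ have an averaging operator of norm at most $1/2$ on these functions.

Let $Q=2^{\lfloor(mn+|\theta|)/2\rfloor}$, and identify $\mathcal M=\mathbb Z_Q^2$ with a set of strings $\xi$. Alice sends

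$$\xi=G_{\kappa_n}\cdots G_{\kappa_1}(M).$$

Bob decodes without error, and the rate tends to $m+t$.

Under the conditioning, the operator $f\mapsto\mathbb E[f(\xi)\mid M]$ is a product of isometries and $b$ averaging operators. Its norm on functions of mean zero is at most $2^{-b}$. Since $F$ takes at most $2^b$ values,

$$\chi^2(P_{MF}\|P_MP_F)=\sum_a\frac{\operatorname{Var}(\Pr[F=a\mid M])}{\Pr[F=a]}\le2^b4^{-b}.$$

Hence $I(M;F)\le\log(1+2^{-b})\le2^{1-b}$. By Lemma 1(b), the leakage is at most $2/n+2^{-b_0}$ for every $b_0$ and all large $n$. Letting $t\to\tau$ gives $C_S\ge m+\tau$.

*Achievability with weak secrecy.* Now $\xi$ has $\nu=(m+1)n+|\theta|$ bits. Fix $0<\eta<t/3$ and put

$$|\mathcal M|=2^{\nu-n-\lceil2\eta n\rceil},\qquad T=2^{\nu-n-\eta n},\qquad d=\lceil3/\eta\rceil.$$

For large $n$ there are maps $h_0,\dots,h_n:\{0,1\}^\nu\to\mathcal M$ with two properties.

1. Every fibre has at least $2^\nu/(2|\mathcal M|)$ elements.
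2. For every $\mathcal A\subset\mathcal M$ of density at most $2^{-\eta n}$, at most $T$ strings $\xi$ satisfy $h_\sigma(\xi)\in\mathcal A$ for $d$ or more indices $\sigma$.

Indeed, choose the maps uniformly at random. Property 1 follows from the Chernoff bound. In Property 2, each string is exceptional independently, with probability at most $(n+1)^d2^{-3n}$. The expected number of exceptional strings is below $T/6$, so the probability of exceeding $T$ is at most $2^{-T}$. There are at most $2^{|\mathcal M|}=2^{o(T)}$ sets $\mathcal A$.

Alice draws $\xi$ uniformly from $h_{|\kappa|}^{-1}(M)$, and Bob again decodes without error. By Property 1, the law of $\xi$ given $\kappa$ is at most twice the uniform law.

Let $\mathcal A_a$ be the set of messages whose posterior probability given $F=a$ exceeds $2^{\eta n}/|\mathcal M|$. Property 2 applies to each of these at most $2^n$ sets. For $b\ge1$, every value of $|\kappa|$ has conditional probability at most $b^{-1/2}$. Therefore

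$$\Pr[M\in\mathcal A_F]\le2\big(2^{-\eta n}+d\,b^{-1/2}\big),\qquad I(M;F)\le\eta n+\nu\Pr[M\in\mathcal A_F].$$

By Lemma 1(b), the leakage is at most $\eta n+o(n)$. The rate tends to $m+t-2\eta$. Letting $\eta\to0$ and $t\to\tau$ gives $C_W\ge m+\tau$.

*Converse.* We use the list form of Fano's inequality. If Eve can produce a list of at most $A\le|\mathcal M|$ messages that contains $M$ with probability at least $\alpha$, then

$$I(M;Z^n)\ge\alpha\log(|\mathcal M|/A)-1.\tag{2}$$

Fix $t>\tau$ and $R>m+t$. Consider a code of large length $n\in\mathcal N$, with rate at least $R$ and error at most $1/2$. The first 145 relays follow Lemma 1(a). At least one of the following cases holds.

*Case 1: with probability at least $1/4$, Bob decodes correctly and $|\theta|<tn$.* In the network for weak secrecy, let relay 146 forward the first bit of each $\xi_i$. In both networks Eve then knows $\theta$, all but $o(n)$ key symbols, and all but $mn+|\theta|$ bits of $\xi$. When $|\theta|<tn$, she applies Bob's decoder to the at most $2^{(m+t)n+o(n)}$ possible inputs. By (2), the leakage is at least $(R-m-t)n/4-o(n)$.

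*Case 2: with probability at least $1/4$, Bob decodes correctly and $|\theta|\ge tn$.* Relay 146 guesses the missing key symbols and applies Bob's decoder. Its estimate $\hat M$ equals $M$ with probability at least $\alpha=q^{-b_0}/4$.

In the network for weak secrecy, it sends the class of $\hat M$ in a partition of $\mathcal M$ into at most $2^n$ classes of size at most $\lceil|\mathcal M|/2^n\rceil$. By (2), the leakage is at least $\alpha\min\{R,1\}n-2$.

In the network for strong secrecy, it sends $f(\hat M)$ at position 1, where $f:\mathcal M\to\{0,1\}$ is a uniformly random function shared with Eve. The event $f(\hat M)=f(M)$ has probability at least $(1+\alpha)/2$. If $M$ is replaced by an independent copy, the probability is $(1+1/|\mathcal M|)/2$. For large $n$ these differ by at least $\alpha/4$. Pinsker's inequality gives $I(M;f,f(\hat M))\ge\alpha^2/8$, and some deterministic strategy leaks at least this much.

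None of these lower bounds depends on $\epsilon$. Hence no rate above $m+\tau$ is achievable. ∎

**Theorem 2.** *For every rational wiretap network with any finite number of hostile relays, in the sense of Section II, both $C_S$ and $C_W$ belong to $\Pi_3$.*

*Proof.* Fix the criterion, and for weak secrecy divide the leakage by $n$. A code with error at most $1/2$ has $|\mathcal M|\le2|\mathcal Y|^n$.

For given $n$ and $|\mathcal M|$ there are finitely many decoders and strategies. Error and leakage are continuous in the encoder, with a computable modulus. A grid search therefore approximates, to any precision, the minimum over all codes of the larger of error and leakage.

Consequently, for $j\ge1$ we can compute an integer $M'(j,n)$ with

$$M^*(n,2^{-j-2})\le M'(j,n)\le M^*(n,2^{-j}).$$

Compute a rational $a(j,n)$ within $1/n$ of $\frac1n\log M'(j,n)$. By (1),

$$C=\inf_j\sup_{n_0}\inf_n a(j,n_0+n)\in\Pi_3.\qquad∎$$

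**Corollary 1.** *Under either criterion, the secrecy capacities of the rational networks of Section II are exactly the nonnegative $\Pi_3$ reals. For each criterion there is such a network, with 146 relays, for which:*

1. *the capacity has no multi-letter formula;*
2. *no computable sequence of lower or upper bounds converges to the capacity;*
3. *no algorithm outputs, for every $n$, a code of length $n$ such that the lower limit of the rates equals the capacity;*
4. *for all sufficiently small $\epsilon$, the sequence $\frac1n\log M^*(n,\epsilon)$ does not converge.*

*Proof.* The first statement combines Theorems 1 and 2. Choose $C\in\Pi_3\setminus\Sigma_3$. Claims 1 and 2 follow from Section III-B. An algorithm as in Claim 3 would give $C\in\Sigma_2$. Convergence for arbitrarily small $\epsilon$ would give $C=\inf_j\limsup_n a(j,n)\in\Pi_2$. ∎

**Remark 2.** In these networks the capacity without secrecy is $\log|\mathcal X|$. By Remark 1, the secrecy capacity with cooperating relays lies in $\Sigma_1$. The higher complexity comes from combining secrecy with hostile relays.

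## V. Conclusions

For finite, rational, acyclic memoryless networks with noncausal hostile relays, the strong secrecy capacities and the weak secrecy capacities each form the set of nonnegative $\Pi_3$ reals. The three alternations in the operational formula (1) therefore cannot be reduced in general. The loss of computable achievability and converse bounds found in [8] occurs without continuous parameters, and even multi-letter formulas can fail to exist.

The proof uses block processing, many relays, and links that are exactly large enough for their tasks. It does not cover causal relays or a single hostile relay, and it makes no claim about perturbations of the transition probabilities.

## Appendix

We prove Lemma 1 for a fixed $\tau\in\Pi_3\cap[0,1]$. Part A encodes $\tau$ in tiled squares. Part B embeds the squares in systems of permutations. Part C forces the relays to construct such systems.

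### A. Squares

**Lemma 2.** *There are rationals $r(j,\ell)\in[0,1]$, computable in time polynomial in $j+\ell$, with $\tau=\inf_{j\ge1}\liminf_\ell r(j,\ell)$.*

*Proof.* Write $\tau=\inf_j\sup_a\inf_b\varrho(j,a,b)$, with $\varrho$ clipped to $[0,1]$. Fix $j$, and let $t_s=\max_{a\le s}\inf_b\varrho(j,a,b)$.

The integer pairs $(s,c)$ with $s\ge1$, $0\le c\le s$ and $t_s<(c+1)/s$ can be enumerated without repetition, uniformly in $j$. Print $c/s$ for each pair. Each $s$ contributes finitely many values. All of them exceed $t_s-1/s$, and one is at most $t_s$. The printed sequence thus has lower limit $\sup_st_s$.

Let $r(j,\ell)$ be the last value printed within $\ell$ machine steps, or 1 if there is none. ∎

A *tile system* is a finite set of tiles with horizontal and vertical matching relations, together with lists of the tiles allowed on the left, right, bottom and top sides. A square array that obeys these constraints is *valid*. Some tiles are designated *marked*, and some *active*.

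For $\ell\ge3$ and $1\le\mu\le\ell$, put $j(\ell,\mu)=\lceil\mu/\lfloor\log\ell\rfloor\rceil$.

**Lemma 3.** *There are a tile system and a constant $c_0$ such that every valid square has parameters $(\ell,\mu)$ with these properties:*

- *its side $L$ satisfies $\ell^2\le L\le\ell^{c_0}$;*
- *its marked tiles are the lowest $\mu$ tiles of the left column;*
- *its fraction of active tiles is within $2/\ell$ of $r(j(\ell,\mu),\ell)$.*

*Every pair $(\ell,\mu)$ occurs. There is also a blank tile, neither marked nor active, that matches itself in both directions.*

*Proof.* Take a one-tape Turing machine whose input has two tracks, $\omega\in\{0,1\}^\ell$ and $1^\mu0^{\ell-\mu}$. It halts exactly when the input is well formed and $|\omega|=\lceil\ell\,r(j(\ell,\mu),\ell)\rceil$. By Lemma 2 and padding, we may assume that it then takes between $\ell^2$ and $\ell^{c_0}$ steps, and that its last step does not move the head.

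The first layer of tiles is the usual encoding of a computation with one step per row (see [20]). The bottom side carries an initial configuration with the head on the left. No head crosses the vertical sides, and the machine must halt exactly in the top row.

Two further layers start with the two input tracks and shift them left by one cell per row. In the first of them, the symbol that leaves on the left is recorded in every tile of the row and re-enters at the end of the word. A tile is active if the recorded symbol is 1. A tile is marked if it lies in the left column and the other shifted track shows 1. All these conditions are local.

The active rows repeat the pattern $\omega$ periodically. Their fraction is therefore within $\ell/L\le1/\ell$ of $|\omega|/\ell$. The blank tile carries no head and no input, and it records 0. ∎

### B. Structures

There are ten directions. A *label* consists of

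- bits $W_1,\dots,W_{10}$, where $W_g=1$ is called a *$g$-wall*;
- bits $\beta_2,\dots,\beta_{10}$, which are all zero if $W_1=1$;
- triples $(\alpha_g,\delta_g,\gamma_g)\in\{1,3\}\times\{1,2,3\}\times\{-2,-1,0,1\}$ for $3\le g\le10$;
- a tile from Lemma 3.

A label is *active* if its tile is. It is a *corner* if its tile is marked and $W_1=W_3=W_4=\dots=W_{10}=1$.

The following rules relate a label $\lambda$ to ten neighbouring labels $\lambda^1,\dots,\lambda^{10}$. A superscript $g$ refers to a component of $\lambda^g$.

**(R1)** $W_h^g=W_h$ for $g\ne h$. The triple with index $h$ is the same in $\lambda$ and $\lambda^g$ for $g\notin\{1,h\}$. The tile is the same for $g\ge3$.

**(R2)** $\beta_g^1+W_1^1=\beta_g^g+W_g^g$ for $g\ge2$.

**(R3)** If $g\ge3$ and $W_1^1=W_g^g=0$, then $\alpha_g^g=\alpha_g$ and $\alpha_g\delta_g+\gamma_g=2\delta_g^1+\gamma_g^g$.

**(R4)** If $W_1=1$, the tile is allowed on the left side. If $W_1^1=1$, it is allowed on the right side. If $W_1^1=0$, it matches the tile of $\lambda^1$ horizontally. The same holds for direction 2, with bottom, top and vertical matching.

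A *structure* of size $n$ consists of permutations $\pi_1,\dots,\pi_{10}$ of $n$ *sites* and a label $\lambda_i$ at each site. A site $i$ is *faulty* if $\pi_g\pi_hi\ne\pi_h\pi_gi$ for some $g,h$, or if $(\lambda_i,\lambda_{\pi_1i},\dots,\lambda_{\pi_{10}i})$ violates a rule. A *defect* is a site that is faulty or a corner.

**Lemma 4.** *(a) For every $t>\tau$ there are $j$ and infinitely many $n$ for which two structures of size $n$ exist, both with commuting permutations. The first has no faulty sites, at most $j\log n$ corners, and at most $tn$ active sites. The second has at most $4n^{9/10}$ faulty sites, no corners, and no active sites.*

*(b) Let $t<\tau$ and $A>0$. For all large $n$, every structure of size $n$ with at most $A\log n$ defects has more than $tn$ active sites.*

*Proof of (a).* Choose $j$ with $\liminf_\ell r(j,\ell)<t$. Infinitely many $\ell$ satisfy $r(j,\ell)+2/\ell\le t$ and $\mu:=j\lfloor\log\ell\rfloor\le\ell$. Take a valid square with these parameters, and let $L$ be its side.

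The sites are the points $z\in\{0,\dots,L-1\}^{10}$, and $\pi_g$ adds 1 to $z_g$ modulo $L$. Put $W_g=\mathbf 1\{z_g=0\}$ and $\beta_g=\mathbf 1\{z_1+z_g\ge L\}$, and use the tile at $(z_1,z_2)$. Both sides of (R2) equal $\lfloor(z_1+z_g+1)/L\rfloor$.

For the triples, let $\omega_0=1$ and $\omega_{x+1}=a_x\omega_x/2$, where $a_x=3$ if $\omega_x<2$ and $a_x=1$ otherwise. Then $1\le\omega_x<3$. With $x=z_1$ and $y=z_g$, set

$$\alpha_g=a_x,\qquad\delta_g=\lfloor(y+1)\omega_x\rfloor-\lfloor y\omega_x\rfloor,\qquad\gamma_g=a_x\lfloor y\omega_x\rfloor-2\lfloor y\omega_{x+1}\rfloor.$$

These values lie in the permitted ranges and satisfy (R3). Rules (R1) and (R4) hold by construction. There are exactly $\mu$ corners, and the fraction of active sites is at most $t$.

For the second structure, replace every tile by the blank tile. A site can then be faulty only if $z_1$ or $z_2$ lies in $\{0,L-1\}$.

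*Proof of (b).* Put $K=A\log n$ and $\rho=\lfloor n^{1/7}\rfloor$. Call a site $i$ *clean* if none of the sites

$$\pi_1^x\pi_2^y\pi_g^z\,i,\qquad|x|,|y|,|z|\le\rho,\quad g\ge3,$$

is a defect. At most $N=8K(2\rho+1)^3$ sites are not clean. In each such box around a clean site, the permutations $\pi_1,\pi_2,\pi_g$ act as unit translations, so the labels obey the rules as on a lattice.

Summing (R2) along an antidiagonal of a $(1,h)$-plane of the box, and using (R1), gives

$$\#\{h\text{-walls in }(z,z+L]\}-\#\{1\text{-walls in }(x,x+L]\}=\beta_h(x+L,z)-\beta_h(x,z+L).\tag{3}$$

The two counts thus differ by at most one. They are equal if there are 1-walls at $x$ and $x+L$.

*Step 1: invariant sets are negligible or large.* Let $4\le D\le\rho$, and let $U$ be a set of sites with two properties:

(i) for $i\in U$, none of $\pi_1i,\dots,\pi_1^Di$ is a 1-wall;

(ii) $\pi_g^zi\in U$ whenever $i\in U$ is clean, $g\ge3$ and $0\le z<D$.

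We claim that

$$|U|\le16N\qquad\text{or}\qquad|U|\ge\tfrac12(D/2)^8.\tag{4}$$

For $g\ge3$, let the *signature* $\sigma_g(i)$ list the values of $\gamma_g$ at $\pi_1^xi$ for $0\le x<D$. Let $i\in U$ be clean. By (R1), moving to $\pi_g^zi$ with $0\le z<D$ preserves $\sigma_h$ for $h\ne g$. We show that $\sigma_g$ takes each value at most twice along this path.

By (3), the path crosses at most one $g$-wall. Suppose that $z<z'$ give the same signature and that $(z,z']$ contains no $g$-wall. Let $s_x$ be the sum of $\delta_g$ over the sites $\pi_1^x\pi_g^yi$ with $z\le y<z'$. Summing (R3) gives $2s_{x+1}\in\{s_x,3s_x\}$ for $0\le x<D$. Hence $2^D$ divides $s_0$, which contradicts $0<s_0\le3D<2^D$.

Now assume $|U|>16N$. Choose $i_2\in U$ and $z_3,\dots,z_{10}\in\{0,\dots,D-1\}$ uniformly, and put $i_g=\pi_g^{z_g}i_{g-1}$. Each $i_g$ fails to be clean with probability at most $N/|U|$. So for some $i_2$, at least half of the vectors $z$ make $i_2,\dots,i_9$ clean.

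For these vectors, $i_{10}\in U$ and $\sigma_g(i_g)=\sigma_g(i_{10})$. Given $i_{10}$, there are successively at most two choices for each of $z_3,\dots,z_{10}$. This proves (4).

*Step 2: valid squares cover almost all sites.* Take $D=\lfloor\rho/2\rfloor$, and let $U$ be the set of all sites satisfying (i). Property (ii) follows from (R1). Since $\frac12(D/2)^8>n$ for large $n$, (4) gives $|U|\le16N$.

Call $i$ an *origin of side $L$* if it is clean, has $W_1=W_2=1$, and the next 1-wall along $\pi_1$ is $L\le\rho$ steps ahead. By (3), the next 2-wall along $\pi_2$ is also $L$ steps ahead. By (R4), the sites $\pi_1^x\pi_2^yi$ with $0\le x,y<L$ carry a valid square.

From any of these sites one recovers $(x,y,i)$ by walking back to a 1-wall and then to a 2-wall. Each square therefore has $L^2$ distinct sites, and different squares are disjoint.

Suppose that neither $i$ nor $\pi_1^{-D}i$ lies in $U$, and that all $\pi_1^x\pi_2^yi$ with $|x|,|y|\le\rho$ are clean. Then $i$ lies between two 1-walls less than $\rho$ apart, and by (3) it belongs to one of the squares. So the squares miss at most $32N+(2\rho+1)^2N=o(n)$ sites.

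*Step 3: marked rows force defects.* Fix $L$. Let $S_2$ be the set of marked 1-walls whose next 1-wall is exactly $L$ steps ahead. For $g\ge3$, let $S_g$ be the set of $g$-walls in $S_{g-1}$. The sites of $S_{10}$ are corners, so $|S_{10}|\le K$.

Call $i\in S_2$ *damaged* if some $\pi_1^xi$ with $0\le x\le L$ is a defect. Each site lies in at most two such rows, so at most $2K$ sites are damaged.

If $i\in S_{g-1}$ is undamaged, then $\pi_gi\in S_{g-1}$ by commutation and (R1). If $i,\dots,\pi_g^{L-1}i$ are all undamaged, the derivation of (3) applies to their rows and yields a $g$-wall among $\pi_gi,\dots,\pi_g^Li$.

Thus every $i\in S_{g-1}$ reaches a damaged site in $0,\dots,L-1$ steps or reaches $S_g$ in $1,\dots,L$ steps. It follows that $|S_{g-1}|\le L(|S_g|+2K)$, and hence

$$|S_2|\le17KL^8.\tag{5}$$

*Step 4: most squares have large $\ell$ and bounded $j$.* Every origin of side $L$ belongs to the corresponding set $S_2$. By (5), the squares with $L\le n^{1/20}$ cover at most $17Kn^{11/20}=o(n)$ sites.

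Let $\mu_0=\lceil35\cdot3^8K\rceil$. Suppose that more than $16N$ squares of one side $L$ have $\mu\ge\mu_0$. For $0\le y<\mu_0$, let $U_y$ consist of the sites of $S_2$ that first reach a 2-wall after exactly $y$ steps of $\pi_2^{-1}$.

These sets are disjoint, and each has more than $16N$ elements. Since $y<L\le\rho$, each satisfies (i) and (ii) with $D=L-1\ge8$. By (4) and (5),

$$\frac{\mu_0}{2}\Big(\frac{L-1}{2}\Big)^8\le17KL^8.$$

This gives $\mu_0\le34\cdot3^8K$, a contradiction. The squares with $\mu\ge\mu_0$ therefore cover at most $16N\rho^3=o(n)$ sites.

The remaining squares cover $n-o(n)$ sites. They have $\ell\ge n^{1/(20c_0)}$ and $\mu=O(\log n)$, so $j(\ell,\mu)$ is bounded by a constant independent of $n$. Only finitely many sequences $r(j,\cdot)$ are involved, and each has lower limit at least $\tau$. By Lemma 3, the fraction of active sites is at least $\tau-o(1)$. ∎

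### C. The Test

We use four known results. Below, $\Delta\ge2$, $p$ is an odd prime, and $c$ denotes constants that depend at most on $p$. Products of vectors are taken coordinatewise, and $U*U$ is the span of all products of two vectors of $U$.

**(F1)** *Balog–Szemerédi–Gowers, with the Plünnecke–Ruzsa inequality* [21]. Let $A,A',\Gamma$ be subsets of an abelian group, each of size at most $Q$. Suppose that at least $Q^2/\Delta$ pairs in $A\times A'$ have their sum in $\Gamma$. Then some $A_0\subset A$ has $|A_0|\ge\Delta^{-c}Q$ and $|A_0+A_0|\le\Delta^c|A_0|$.

**(F2)** *Polynomial Freiman–Ruzsa theorem* [22]. If $A_0\subset\mathbb F_p^d$ is nonempty and $|A_0+A_0|\le\Delta|A_0|$, then $A_0$ is covered by at most $\Delta^c$ cosets of a subspace of size at most $|A_0|$.

**(F3)** *Analytic rank and slice rank* [23, Thm. 1]. Let $T$ be a trilinear form over $\mathbb F_p$ such that $T(x,y,\cdot)=0$ for at least a fraction $1/\Delta$ of the pairs $(x,y)$. Then $T$ has slice rank at most $8.13\log_p\Delta$. In particular, it vanishes on a product of three subspaces of at most this total codimension.

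**(F4)** *Kneser's theorem for codes* [24, Thm. 3.3 and Lemma 2.10]. For a nonzero subspace $U\subset\mathbb F_p^d$, the space $U*U$ is a direct sum of at least $2\dim U-\dim(U*U)$ nonzero subspaces with pairwise disjoint supports.

*Construction.* Identify the labels with distinct elements of $\mathbb F=\mathbb F_p$, for a sufficiently large odd prime $p$. All relays observe $\theta$.

At each position, relay 1 also observes three independent uniform symbols $w,u,v\in\mathbb F$. It transmits labels $\lambda,\lambda^1,\dots,\lambda^{10}$ and field elements

$$s,\qquad w^g,u^g,v^g\quad(1\le g\le10),\qquad u^{gh}=u^{hg}\quad(g\ne h).$$

Superscripts are indices. For each $g$, let $\mathcal P_g$ be the following list of 13 pairs:

$$(u,u^g),\quad(v,v^g),\quad(uv,u^gv^g),\quad(\lambda u,\lambda^gu^g),\quad(u^h,u^{gh})\ \ (h\ne g).$$

The other 144 relays are *checkers*.

| Type | Number | Observation besides $\theta$ | Correct answer |
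|---|---|---|---|
| 1 | 1 | none | $\lambda$ and all $\lambda^g$ |
| 2 | 1 | $u,v$ | all $u^g,v^g,u^{gh}$ |
| 3 | 1 | $w$ | all $w^g$ |
| 4 | 10 | $w^g$ | $w$ |
| 5 | 130 | $w+z$, for $(z,z')\in\mathcal P_g$ | $w^g+z'$ |
| 6 | 1 | $s$ | $(u,\ v\cdot\mathbf 1\{\lambda\text{ is a corner}\})$ |

A position passes if all checkers answer correctly, the labels satisfy (R1)–(R4), and $\lambda$ is active only if $\theta=1$. In what follows, the letters denote blocks of length $n$.

*Proof of Lemma 1(a).* Take the large blocklengths from Lemma 4(a). If $|\theta|\ge tn$, the relays use the first structure and place its active sites at positions with $\theta_i=1$. Otherwise they use the second structure.

Relay 1 sends the labels $\lambda$ of the structure. It sets $z_i^g=z_{\pi_gi}$ for $z\in\{\lambda,w,u,v\}$, and $u_i^{gh}=u_{\pi_g\pi_hi}$. The checkers of types 1–5 can then answer correctly everywhere.

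For the second structure, put $s=u$. Only faulty sites fail.

For the first structure, let $d=\lfloor\frac12\log_pn\rfloor$. Choose $\lceil j\log n/d\rceil=O(1)$ disjoint blocks of positions, each of length $(p^d-1)/(p-1)$. Changing at most one symbol in a block produces any desired syndrome in $\mathbb F^d$ for the $p$-ary Hamming code. Relay 1 obtains $s$ from $u$ by such changes, so that the syndromes list the values of $v$ at the corners. The last checker reads these values and uses $s$ as its estimate of $u$. Only $O(1)$ positions fail.

In both cases, the checker of type 1 deliberately answers wrongly at position 1. ∎

*Proof of Lemma 1(b).* Suppose that $|\theta|\le tn$ and that some strategy has $\Pr[|B|\le b_0]\ge1/n$. We construct a structure that contradicts Lemma 4(b). Call a set *dense* if its density is at least $n^{-O(1)}$. All implied constants depend only on $b_0$ and the test.

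*Step 1: removing the errors.* When $|B|\le b_0$, the set $B$ and the correct answers at its positions take $n^{O(1)}$ values. They are therefore constant on a dense set $E$ of triples $(w,u,v)$. Overwrite the answers at $B$ by these constants. On $E$, every checker is now correct at every position.

Hence the following hold on $E$:

- the blocks $\lambda,\lambda^g$ are fixed;
- $u^g,v^g,u^{gh}$ are functions of $(u,v)$;
- $w^g=\varphi_g(w)$ is an injective function of $w$.

Moreover, for each $(z,z')\in\mathcal P_g$,

$$(w,\varphi_g(w))+(z,z')\in\Gamma,\tag{6}$$

where $\Gamma\subset\mathbb F^{2n}$ is the graph of the corresponding checker. This set has $p^n$ elements.

*Step 2: linearization.* Fix $g$. Discard every $w$ that occurs in fewer than $|E|/(2p^n)$ triples of $E$. Let $A$ be the set of points $(w,\varphi_g(w))$ for the remaining $w$.

Choose a value of $v$ whose fibre in $E$ is dense, and let $A'$ be the set of points $(u,u^g)$ for this $v$. By (6), (F1) and (F2), there is a subspace $H_g\subset\mathbb F^{2n}$ of dimension at most $n$ with a coset containing $n^{-O(1)}p^n$ points of $A$.

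Restrict $E$ to the corresponding values of $w$. It remains dense, because each of these values has a dense fibre. Since $\varphi_g$ is injective, the projections of $H_g$ onto both halves of $\mathbb F^{2n}$ have dimension $n-O(\log n)$. Carry this out successively for $g=1,\dots,10$.

Next, discard every $(u,v)$ that occurs in fewer than $|E|/(2p^{2n})$ triples. For each remaining $(u,v)$ and each pair $(z,z')\in\mathcal P_g$, relation (6) places $n^{-O(1)}p^n$ points of $\Gamma$ in a single coset of $H_g$. Different values of $(z,z')$ modulo $H_g$ give different cosets. Since $|\Gamma|=p^n$, there are only $n^{O(1)}$ such values.

We obtain a dense set $\Omega$ of values $(u,v)$ on which each pair in $\mathcal P_g$ stays in one coset of $H_g$, for every $g$.

*Step 3: from subspaces to permutations.* Fix $g$. Let $H^+$ be the span of $H_g$ and the cosets of the first three pairs in $\mathcal P_g$, so that $\dim H^+\le n+3$. For $(u,v)\in\Omega$, the vectors $(u,u^g)$ and $(v,v^g)$ and their product all lie in $H^+$.

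Apply (F3) to $T(x,y,f)=\langle xy,f\rangle$ on $H^+\times H^+\times(H^+)^\perp$, with $\Delta=n^{O(1)}$. Intersect the first two resulting subspaces with each other and with $H_g$. This gives a subspace $U_g\subset H_g$ of codimension $O(\log n)$ with

$$\dim(U_g*U_g)\le n+O(\log n).$$

By (F4), $U_g*U_g$ splits into $n-O(\log n)$ summands with disjoint supports. The summands of dimension at least two therefore have total dimension $O(\log n)$.

The square of a linear code has at least the dimension of the code, because the squares of a systematic basis are independent. So both projections of $U_g*U_g$ have dimension $n-O(\log n)$. Each half thus meets $n-O(\log n)$ one-dimensional summands. There are at most $n+O(\log n)$ summands in all, so $n-O(\log n)$ one-dimensional summands meet both halves.

In each of these, choose a coordinate $i'$ in the first half and a coordinate $i$ in the second half. There is then a constant $a\ne0$ with $z'_i\tilde z'_i=a\,z_{i'}\tilde z_{i'}$ for all $(z,z'),(\tilde z,\tilde z')\in U_g$. Fixing a vector with $\tilde z_{i'}\ne0$ shows that $z'_i$ is a fixed nonzero multiple of $z_{i'}$ on $U_g$.

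Extend the matching $i\mapsto i'$ to a permutation $\pi_g$. Shrink $\Omega$ by a further factor $n^{O(1)}$, so that each pair in $\mathcal P_g$ stays in one coset of $U_g$, for every $g$. Then, for all but $O(\log n)$ positions $i$, there is $a_{g,i}\ne0$ such that

$$z'_i-a_{g,i}\,z_{\pi_gi}\ \text{ is constant on }\Omega,\quad\text{for each }(z,z')\in\mathcal P_g.\tag{7}$$

*Step 4: counting defects.* Consider the structure $(\pi_1,\dots,\pi_{10},\lambda)$. A dense set satisfies only $O(\log n)$ independent affine equations. We ignore the $O(\log n)$ positions at which a required instance of (7) is unavailable.

- *Labels.* Apply (7) to $(u,u^g)$ and $(\lambda u,\lambda^gu^g)$. It follows that $(\lambda_i^g-\lambda_{\pi_gi})\,u_{\pi_gi}$ is constant on $\Omega$. Hence $\lambda_i^g\ne\lambda_{\pi_gi}$ for only $O(\log n)$ positions. At all other positions outside $B$, the structure satisfies the rules.

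- *Commutation.* Apply (7) to $(u^h,u^{gh})\in\mathcal P_g$ and $(u,u^h)\in\mathcal P_h$. Then $u_i^{gh}$ is a nonconstant affine function of $u_{\pi_h\pi_gi}$ on $\Omega$. By symmetry, it is also one of $u_{\pi_g\pi_hi}$. Each $i$ with $\pi_h\pi_gi\ne\pi_g\pi_hi$ thus gives an equation between two distinct coordinates of $u$. For fixed $g,h$, each coordinate occurs in at most two of these equations, so at least a third of them can be chosen with disjoint variables. There are therefore $O(\log n)$ such $i$.

- *Corners.* The checker of type 6 recovers $u$, and $v$ at the corners, from $s\in\mathbb F^n$. If there are $e$ corners, then $|\Omega|\le p^{2n-e}$. Hence $e=O(\log n)$.

The structure has $O(\log n)$ defects. Outside $B$, its active sites have $\theta_i=1$, so it has at most $tn+b_0$ active sites. For large $n$, this contradicts Lemma 4(b) applied with any $t'\in(t,\tau)$. ∎
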